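# Differential Privacy for Functions with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with sensitivity $\Delta$ in an RKHS may be released privately by adding a Gaussian process. For a general kernel, evaluating the released function online requires keeping every past request. We ask how much accuracy is lost if only $M$ out of $k$ requests may be kept. For functions of norm at most $R$, we give an $(\alpha,\beta)$-differentially private algorithm whose error at each request is of order
$$\frac{R}{\sqrt M}+\frac{\Delta}{\alpha}\,\log\frac1\beta\,\log\frac kM .$$
Its mean squared error, averaged over the requests, is at most that of the Gaussian process plus $4R^2/M$. For large $k$ we prove that the displayed rate, including the product of logarithms, is optimal among algorithms which use the kernel and the function as black boxes and which disclose the requests they keep.

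## 1 Introduction

Suppose that a curator has computed a function $f_D$ from a database $D$, and that users ask for its values one point at a time. Hall, Rinaldo and Wasserman [9] showed how to answer privately. Let the functions lie in the reproducing kernel Hilbert space (RKHS) of a kernel $K$, and let adjacent databases give functions at distance at most $\Delta$. If $G$ is a centered Gaussian process with covariance $K$, then $f_D+\sigma G$ is $(\alpha,\beta)$-differentially private, where
$$\sigma=\frac{c\Delta}{\alpha},\qquad c=\sqrt{2\log(2/\beta)}. \tag{1}$$

Their online algorithm samples $G$ at each request conditionally on all the earlier ones. It therefore keeps every request. They point out the growing cost, and reduce the running time for one Markov kernel on the line. For a general kernel the full record appears essential, since a curator who fails to recognize a repeated request will add fresh noise, which the users can average away. In this paper we ask how many requests must really be kept, and what is lost by forgetting the others.

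We find that almost all of them may be forgotten. The curator interpolates from the requests it has kept, and keeps a new one with a probability that grows with the interpolation error. These decisions depend on the data. However, each kept request adds an orthogonal direction in the RKHS, so Bessel's inequality bounds their total privacy cost regardless of their number. The noise level (1) need not be increased at all. For a kernel mean of $n$ records, keeping $n^2$ requests gives error $1/n$ at every request, up to logarithms. We determine those logarithms by a matching lower bound.

Several other methods avoid the growing cost. Translation invariant kernels have random features, which permit a finite description of the function to be published [2, 16, 17, 14]. For general kernels one may use landmark points, taken from public test data [11] or from a private clustering [13], and the guarantees then concern average error under a distribution. The closest work is the interactive algorithm of Jain and Thakurta [11], which handles any kernel and any requests. Like [10], it updates an approximation only when the sparse vector technique [6] detects a large error. Each update is charged to the privacy budget, and the resulting error is of order $n^{-1/2}$, up to logarithms.

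Our privacy proof combines two known ideas with the orthogonality above. One is to charge only for positive tests, in the form given by Cohen and Lyu [3]. The other is to account separately for each pair of adjacent databases [12, 8]. Selecting interpolation points online is familiar outside of privacy [5].

As for lower bounds, Dwork, Naor and Vadhan [7] treat algorithms with no state at all, and Cohen et al. [4] show that monitoring a threshold incurs an error logarithmic in the length of the stream. It is also known that private tests without a hidden threshold lose a factor $\log(1/\beta)$, which the classical sparse vector technique avoids (see [3]). We show that in our problem no hidden randomness avoids this factor, and that it multiplies the logarithm of the length.

*Outline.* Section 2 defines the model. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bounds. Examples appear in Section 5 and the implementation in Section 6.

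## 2 Online Release of Functions

Let $K$ be a positive semidefinite kernel on a set $T$, with $K(x,x)\le1$. Let $\mathcal H$ be its RKHS and write $K_x=K(x,\cdot)$. We assume that
$$\|f_D\|_{\mathcal H}\le R,\qquad \|f_D-f_{D'}\|_{\mathcal H}\le\Delta\quad\text{for adjacent }D,D'.$$
Throughout, $0<\alpha\le1$, $0<\beta\le1/2$ and $R\ge\Delta$, and $M,k$ are positive integers with $k\ge2M$.

**Definition 2.1.** A *curator* answers requests $x_1,\ldots,x_k\in T$ about a function $f$. It maintains a set of *retained* requests, identified by their arrival times, and a hidden state of unlimited size. When $x_j$ arrives, the curator is shown
$$f(x_j),\qquad K(x_j,x_j),\qquad K(x_j,x_i)\ \text{ for each retained } i .$$
From these numbers, its state and random coins, it computes a new state, an answer $y_j$, and a new retained set contained in the old one together with $j$. It may depend on $\alpha,\beta,\Delta,R,M,k$, but it has no other access to $K$, $f$ or the points.

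The *transcript* lists the requests, the answers and the retained sets. It is natural to protect the retained sets, since they affect the running time which users observe.

**Definition 2.2.** A curator is $(\alpha,\beta)$-*private* if
$$P_f(A)\le e^\alpha P_{f'}(A)+\beta$$
for every measurable set $A$ of transcripts. This must hold for every kernel, for all $f,f'$ of norm at most $R$ with $\|f-f'\|_{\mathcal H}\le\Delta$, and for every user, who may choose each request after seeing the transcript so far.

Memory and accuracy are measured on sequences of requests fixed in advance. A curator *has memory $M$* if, for every kernel, function and fixed sequence, the retained set has expected size at most $M$ at each time. Its errors are defined by
$$\mathrm{err}_{\max}^2=\sup\,\max_{j\le k}\mathbb E\,(y_j-f(x_j))^2,\qquad 
\mathrm{err}_{\rm avg}^2=\sup\,\frac1k\sum_{j\le k}\mathbb E\,(y_j-f(x_j))^2,$$
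with suprema over the same objects. The online algorithm of [9] is a private curator with memory $k$, and both of its errors equal $\sigma$.

## 3 Differential Privacy with Few Retained Requests

### 3.1 The Method

Let $\sigma$ and $c$ be as in (1), and put
$$s=\frac{5c^2\Delta}{\alpha},\qquad \tau=R\sqrt{2/M}.$$
Fix positive numbers $a_j$ with $\sum_j a_j\le M/2$. The default is $a_j=M/(2k)$.

The curator maintains an orthonormal basis $e_1,\ldots,e_m$ for the span of the functions $K_{x_i}$ with $i$ retained, and numbers $\xi_1,\ldots,\xi_m$. Let $P$ be the orthogonal projection onto this span. On request $x_j$ it proceeds as follows.

1. Put $\psi_j=K_{x_j}-PK_{x_j}$ and $r_j=\langle f,\psi_j\rangle_{\mathcal H}=f(x_j)-(Pf)(x_j)$.
2. If $\psi_j=0$, discard the request. Otherwise retain it with probability $p_j$, where
$$\frac{p_j}{1-p_j}=a_j\exp\left\{\frac{|r_j|-\tau}{s}\right\}. \tag{2}$$
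3. If the request is retained, append $e=\psi_j/\|\psi_j\|_{\mathcal H}$ to the basis, with the number $\xi=\langle f,e\rangle_{\mathcal H}+\sigma Z$. Here $Z$ is a fresh standard normal.
4. Answer $y_j=\sum_i\xi_ie_i(x_j)$.

Section 6 expresses these steps through the quantities allowed by Definition 2.1.

### 3.2 Privacy

The following lemma moves the whole privacy cost of a decision onto the outcome "retain." Its proof is in the appendix.

**Lemma 3.1.** *Let $p,q\in(0,1)$ and $\theta=\log\frac{p}{1-p}-\log\frac q{1-q}$. If $\lambda\ge1$ and $\lambda|\theta|\le1/5$, then*
$$(1-p)\left(\frac{1-p}{1-q}\right)^{\lambda}+p\left(\frac pq\right)^{\lambda}e^{-2\lambda(\lambda+1)\theta^2}\le1 .$$

**Proposition 3.2.** *The method is $(\alpha,\beta)$-private.*

*Proof.* We bound a moment of the likelihood ratio, as in [15]. Fix $f,f'$ and the user's coins. Append the numbers $\xi_i$ to the transcript. The answers are then functions of the other entries. Let $\Pi_j$ be the likelihood ratio of the first $j$ steps under $f$ against $f'$. Put
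$$\lambda=\frac{c^2}{\alpha}\ge1,\qquad \rho=\frac1{2\sigma^2}+\frac2{s^2},$$
and note that $s=5\lambda\Delta$.

Condition on the first $j-1$ steps. They determine $x_j$ and $\psi_j$. If $\psi_j=0$ the step is deterministic and contributes nothing. Otherwise let
$$\delta_j=\left\langle f-f',\ \psi_j/\|\psi_j\|_{\mathcal H}\right\rangle_{\mathcal H}.$$
Since $\|\psi_j\|_{\mathcal H}\le1$, the residuals under $f$ and $f'$ differ by at most $|\delta_j|$. Hence the log odds in (2) differ by some $\theta$ with
$$|\theta|\le|\delta_j|/s\le1/(5\lambda).$$
If the request is retained, the two laws of $\xi$ are normal with variance $\sigma^2$ and means differing by $\delta_j$. Under $f$, the $\lambda$th moment of their likelihood ratio is $\exp\{\lambda(\lambda+1)\delta_j^2/(2\sigma^2)\}$. Lemma 3.1 therefore shows that
$$\Pi_j^\lambda\,\exp\Big\{-\lambda(\lambda+1)\rho\sum_{i\le j,\ i\text{ retained}}\delta_i^2\Big\}$$
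is a supermartingale under $f$.

The retained $\delta_i$ are coefficients of $f-f'$ in an orthonormal system. By Bessel's inequality their squares sum to at most $\Delta^2$ on every transcript. Thus $\mathbb E_f\Pi_k^\lambda\le\exp\{\lambda(\lambda+1)\rho\Delta^2\}$, and Markov's inequality gives
$$P_f(\Pi_k>e^\alpha)\le\exp\left\{-c^2+\frac{c^2+\alpha}2+\frac4{25}\right\}\le\frac\beta2\,e^{0.66}<\beta .$$
Finally, $P_f(A)\le e^\alpha P_{f'}(A)+P_f(\Pi_k>e^\alpha)$ for every $A$. $\square$

### 3.3 Memory and Accuracy

**Proposition 3.3.** *The method has memory $M$. For every fixed sequence of requests,*
$$\mathbb E(y_j-f(x_j))^2\le\sigma^2+\big(\tau+s\max\{2,\log(1/a_j)\}\big)^2. \tag{3}$$
*With $a_j=M/(2k)$,*
$$\mathrm{err}_{\max}=O\left(\frac R{\sqrt M}+\frac\Delta\alpha\log\frac1\beta\log\frac kM\right),\qquad \mathrm{err}_{\rm avg}^2\le\sigma^2+\frac{4R^2}M .$$

*Proof.* A retained request has $|r_j|\le|\langle f,e\rangle_{\mathcal H}|$, where $e$ is the new basis element. Bessel's inequality gives
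$$\sum_{j\text{ retained}}r_j^2\le R^2. \tag{4}$$
So at most $R^2/\tau^2=M/2$ retained requests have $|r_j|>\tau$. When $|r_j|\le\tau$ we have $p_j\le a_j$, so these requests add at most $M/2$ in expectation.

For fixed requests the decisions do not depend on the normal variables. We have
$$y_j-f(x_j)=\sigma\sum_iZ_ie_i(x_j)-r_j\mathbf 1\{j\text{ discarded}\},$$
and $\sum_ie_i(x_j)^2\le K(x_j,x_j)\le1$. Setting $p_j=0$ when $\psi_j=0$, we obtain
$$\mathbb E(y_j-f(x_j))^2\le\sigma^2+\mathbb E\,r_j^2(1-p_j).$$
Let $r_*=\tau+s\max\{2,\log(1/a_j)\}$. If $|r_j|>r_*$, then
$$r_j^2(1-p_j)\le a_j^{-1}r_j^2e^{-(|r_j|-\tau)/s}\le r_*^2,$$
because $r^2e^{-r/s}$ decreases for $r\ge2s$. The bound $r_*^2$ is trivial if $|r_j|\le r_*$. This proves (3).

For the average, (2) gives $1-p_j\le p_j/a_j$ whenever $|r_j|>\tau$. Therefore
$$\sum_j\mathbb E\,r_j^2(1-p_j)\le k\tau^2+\frac{2k}M\sum_j\mathbb E\,r_j^2p_j\le\frac{4kR^2}M,$$
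by (4). $\square$

*Remark 3.4.* The length of the stream need not be known. With $a_j=(1+2j/M)^{-2}$, the expected number of requests ever retained is at most $M$, and the logarithm in (3) is $2\log(1+2j/M)$.

## 4 Lower Bounds

We now show that both terms in $\mathrm{err}_{\max}$ are necessary. The arguments apply to every curator in the sense of Definition 2.1, including those which use hidden thresholds or which drop requests they had earlier retained. Bounds on memory and error for fixed sequences extend, by averaging, to random sequences independent of the curator's coins.

### 4.1 The Memory Term

**Proposition 4.1.** *There is an absolute constant $C$ such that, if $\beta\le\Delta/(CR)$ and $k\ge CM(R/\Delta)^4$, then every private curator with memory $M$ has*
$$\mathrm{err}_{\rm avg}\ge \frac{R}{100\sqrt M}.$$

*Proof.* Let $L=\lceil R/\Delta\rceil$ and $h=R/(4\sqrt{2M})$. The domain consists of the $N=2M(L+1)$ pairs $(g,\ell)$, with *group* $g\in\{1,\ldots,2M\}$ and *level* $\ell\in\{0,\ldots,L\}$. Take orthonormal vectors $e_g,e_{g,\ell}$, and let $K$ be the inner product of the unit vectors
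$$\phi(g,\ell)=\frac{\ell}{2L}\,e_g+\sqrt{1-\frac{\ell^2}{4L^2}}\;e_{g,\ell}.$$
The vector $2h\sum_ge_g$ has norm $R/2$ and represents the function $f(g,\ell)=h\ell/L$.

For $\ell\ge1$, let $f^{g,\ell}$ be obtained from $f$ by lowering the value at $(g,\ell)$ to $h(\ell-1)/L$. This subtracts a multiple of $e_{g,\ell}$ of norm at most $2h/L\le\min\{\Delta,R/2\}$. So privacy applies to the pair $f,f^{g,\ell}$.

Draw the requests independently and uniformly. Let $I_{g,j}$ indicate that no request from group $g$ is in the retained set when $x_j$ arrives. Let $u_j$ be $y_j/h$ clipped to $[0,1]$, and define
$$X_{g,\ell}=\frac Nk\sum_jI_{g,j}\,\mathbf 1\{x_j=(g,\ell)\}\,u_j .$$
This is a nonnegative function of the transcript, and $\mathbb EX_{g,\ell}^2\le1+N/k\le2$.

Under $f^{g,\ell}$, the requests $(g,\ell)$ and $(g,\ell-1)$ show the curator identical numbers whenever $I_{g,j}=1$. Hence $X_{g,\ell}-X_{g,\ell-1}$ is a sum of martingale differences, with variance at most $2N/k$. Chebyshev's inequality and privacy give
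$$P_f\left(|X_{g,\ell}-X_{g,\ell-1}|>\frac1{16L}\right)\le\frac{512\,e\,NL^2}{k}+\beta\le\frac{2^{-10}}L$$
for $C$ large. For each $g$, a union bound over levels and the Cauchy–Schwarz inequality now yield
$$|\mathbb E_fX_{g,\ell}-\mathbb E_fX_{g,\ell'}|\le\frac1{16}+2\cdot2^{-5}=\frac18\quad\text{for all }\ell,\ell'. \tag{5}$$

Let $A_g=k^{-1}\sum_j\mathbb E_fI_{g,j}$ and $d_{g,\ell}=|\mathbb E_fX_{g,\ell}-A_g\ell/L|$. The memory bound shows that the average of $A_g$ is at least $1/2$. Since $x_j$ is independent of $I_{g,j}$,
$$d_{g,\ell}\le\frac Nk\sum_j\mathbb E_f\big[\mathbf 1\{x_j=(g,\ell)\}\,|u_j-\ell/L|\big].$$
So the average of $d_{g,\ell}$ is at most $\mathrm{err}_{\rm avg}/h$. On the other hand, (5) gives
$$d_{g,\ell}+d_{g,L-\ell}\ge A_g\,|2\ell/L-1|-1/8 .$$
The average of $|2\ell/L-1|$ is at least $1/2$. Therefore $2\,\mathrm{err}_{\rm avg}/h\ge1/8$, which implies the claim. $\square$

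### 4.2 The Logarithmic Term

Write
$$\Lambda=\frac1\alpha\log\frac1\beta\,\log\frac kM .$$

**Proposition 4.2.** *Suppose that $\Lambda$ exceeds a sufficiently large absolute constant, and that $\min\{1/\beta,\,k/M,\,R/\Delta\}\ge\Lambda^{40}$. Then every private curator with memory $M$ has*
$$\mathrm{err}_{\max}\ge\Delta\Lambda/600 .$$

The idea is that many discarded requests with the same value might all have been the same point. As long as none of them is retained, all of their values may be shifted for the privacy cost of one. We use this to show that the rate of retention grows only by a factor $1+O(\alpha/\log(1/\beta))$ when the value grows by $\Delta$.

Let $b=\lceil\Lambda\rceil$, and put
$$t=\tfrac12\log\tfrac1\beta,\qquad\gamma=\frac{8\alpha}t,\qquad L=\lfloor\Lambda/128\rfloor,\qquad B=b^5.$$
Let $w$ be the distribution on the levels $0,\ldots,L$ with $w_{\ell-1}=(1+\gamma)w_\ell$. Let $Q$ be the largest multiple of $b^7$ not exceeding $\sqrt{k/M}$. Since $(1+\gamma)^L\le(k/M)^{1/8}$, the hypotheses give
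$$\gamma\le\tfrac12,\qquad \alpha b\ge1,\qquad \frac{4t}\gamma\le b^3,\qquad Qw_L\ge\frac{(k/M)^{3/8}}{2b}\ge b^{13}. \tag{6}$$

We use the kernel $K(x,y)=\mathbf 1\{x=y\}$. The domain consists of points $x_{i,\ell}$ for $1\le i\le b^7$ and $0\le\ell\le L$, a spare point $z$, and $k$ *fillers*. Let $f(x_{i,\ell})=\ell\Delta$, and let $f$ vanish on the fillers. For any choice of $f(z)\in[0,L\Delta]$ we have $\|f\|_{\mathcal H}\le b^5\Delta\le R$.

The user plays $Q$ *rounds* of $MQ$ requests each, grouped into $b^7$ consecutive *blocks* of equal length. In each round one request, the *probe*, is placed at a uniformly random position. The others are previously unused fillers. We say that a round

- *survives* if its probe is in the retained set when the round ends;
- is *active* if no earlier round of its block survived;
- is *high* if the answer to its probe exceeds $L\Delta/2$.

For $v\in\{0,\ldots,L\}^Q$, the experiment $\mathcal E(v)$ chooses the probes as follows. If round $q$ lies in block $i$ and is active, its probe is $x_{i,v_q}$. If it is inactive, its probe is $x_{i,\ell}$ with $\ell$ freshly drawn from $w$. The *outcome* records which rounds survive and which are high. We write $P_v$ for its law.

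**Lemma 4.3.** *Let $v,v'$ agree outside a set $U$ of rounds. Suppose that each is constant on $U$, with the two constants differing by one. If $E$ is a set of outcomes in which no active round of $U$ survives, then*
$$P_v(E)\le e^\alpha P_{v'}(E)+\beta.$$

*Proof.* Consider the user who follows $\mathcal E(v)$, except that the probe is $z$ in every active round of $U$. Starting from $v'$ gives the same user. Let $f(z)$ be $\Delta$ times the value of $v$ on $U$, and define $f'$ likewise from $v'$. Then $\|f-f'\|_{\mathcal H}=\Delta$.

Couple this user's interaction under $f$ with $\mathcal E(v)$, using the same coins. Until an active round of $U$ survives, the curator is shown the same numbers in both. Indeed, each active probe has the same value in the two runs and is orthogonal to all retained requests. The probes carried over from earlier rounds are the same points in both runs, and each filler is orthogonal to every other request.

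Hence this user sees an outcome in $E$ with probability $P_v(E)$ under $f$. In the same way, the probability is $P_{v'}(E)$ under $f'$. Privacy gives the claim. $\square$

In the *base experiment* the $v_q$ are independent draws from $w$. The level played in each round is then a fresh draw from $w$, whether or not the round is active. So the sequence of requests is independent of the curator's coins, and the bounds on memory and error apply.

Let $N_\ell$ be the number of active surviving rounds with $v_q=\ell$.

**Lemma 4.4.** *In the base experiment, $N_\ell\le B$ for all $\ell$ with probability $1-O(1/b)$.*

*Proof.* In an active round of level zero, the probe shows the curator the same numbers as a filler. Its position is therefore independent of the retained set at the end of the round. This gives $\mathbb EN_0\le Q\cdot M/(MQ)=1$, so $P(N_0>B)\le1/B$. It remains to show, for each $\ell\ge1$, that
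$$F=\{N_{\ell-1}\le B<N_\ell\}$$
has probability $O(b^{-2})$.

Let $\mu=tw_\ell/B$. For $0\le i\le b^2$, obtain $w^{(i)}$ from $w$ by moving mass $i\mu$ from level $\ell-1$ to level $\ell$. By (6), $b^2\mu\le\gamma w_\ell/4$. Let $\pi_i$ be the probability of $F$ when the $v_q$ are drawn from $w^{(i)}$. Inactive rounds still use $w$.

Fix $i<b^2$. Couple $v$, drawn from $w^{(i)}$, with $v'$, drawn from $w^{(i+1)}$, as follows. Each round independently belongs to $U$ with probability $\mu$. On $U$ we have $v=\ell-1$ and $v'=\ell$, and elsewhere $v=v'$. Given $v$, the rounds of level $\ell-1$ belong to $U$ independently with probability $\varepsilon$. Given $v'$, the rounds of level $\ell$ do so with probability $\varepsilon'$. Here
$$\varepsilon=\frac\mu{w_{\ell-1}-i\mu}\le\frac{t/B}{1+3\gamma/4},\qquad\varepsilon'=\frac\mu{w_\ell+(i+1)\mu}\ge\frac{t/B}{1+\gamma/4}.$$

Let $E$ be the event that $F$ holds and no active round of $U$ survives. When no such round survives, the counts are the same whether computed from $v$ or from $v'$. So $E$ is the same set of outcomes for both.

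The outcome of $\mathcal E(v)$ is independent of $U$ given $v$. Hence $E$ has probability at least $\pi_i(1-\varepsilon)^B$ in that experiment. Likewise it has probability at most $\pi_{i+1}(1-\varepsilon')^B$ in $\mathcal E(v')$. Averaging Lemma 4.3 over the coupling gives
$$\pi_i(1-\varepsilon)^B\le e^\alpha\pi_{i+1}(1-\varepsilon')^B+\beta .$$

Now $B(\varepsilon'-\varepsilon)\ge t\gamma/4=2\alpha$, so $\big((1-\varepsilon')/(1-\varepsilon)\big)^B\le e^{-2\alpha}$. Also $\varepsilon\le\gamma/4$, so
$$(1-\varepsilon)^{-B}\le e^{B\varepsilon/(1-\varepsilon)}\le e^t=\beta^{-1/2}.$$
Therefore $\pi_i\le e^{-\alpha}\pi_{i+1}+\sqrt\beta$. Iterating gives
$$\pi_0\le e^{-\alpha b^2}+b^2\sqrt\beta=O(b^{-2}).\qquad\square$$

Next we show that adjacent levels receive similar answers. Define
$$X_\ell=\frac1{Qw_\ell}\,\#\{q:\ v_q=\ell,\ q\text{ is active and high}\}.$$

**Lemma 4.5.** *In the base experiment, for each $\ell\ge1$,*
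$$P\big(|X_\ell-X_{\ell-1}|>2b^{-2},\ N_\ell\le B\big)=O(b^{-2}).$$

*Proof.* Put each round with $v_q=\ell$ into $U$ independently with probability $b^{-7}$, and let $\mu=w_\ell b^{-7}$. By (6), $Q\mu\ge b^6$. Obtain $v'$ by lowering $v$ to $\ell-1$ on $U$. Let $Y$ be the number of active high rounds in $U$, divided by $Q\mu$. In both experiments we compute $X_{\ell-1}$ using the original labels $v$.

In $\mathcal E(v)$, condition on $v$ and the outcome. Then $Y$ is a scaled binomial variable with mean $X_\ell$. Averaging its variance gives $\mathbb E(Y-X_\ell)^2\le1/(Q\mu)$.

In $\mathcal E(v')$, condition on $v'$ and the outcome. The active high rounds with $v'_q=\ell-1$ contribute independently to $Y-X_{\ell-1}$. Each contributes $1/(Q\mu)$ with probability $\mu/(w_{\ell-1}+\mu)$, and $-1/(Qw_{\ell-1})$ otherwise. This has mean zero and variance $1/(Q^2\mu w_{\ell-1})$. The expected number of such rounds is at most $2Qw_{\ell-1}$, so $\mathbb E(Y-X_{\ell-1})^2\le2/(Q\mu)$.

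The event in the lemma implies one of the following three events in $\mathcal E(v)$.

- $|Y-X_\ell|>b^{-2}$. This has probability at most $b^{-2}$, by Chebyshev's inequality.
- $N_\ell\le B$ and some active round of $U$ survives. This has probability at most $Bb^{-7}=b^{-2}$.
- $|Y-X_{\ell-1}|>b^{-2}$ and no active round of $U$ survives. By Lemma 4.3 and Chebyshev's inequality in $\mathcal E(v')$, this has probability at most $2e^\alpha b^{-2}+\beta$. $\square$

*Proof of Proposition 4.2.* Consider the base experiment. By Lemmas 4.4 and 4.5, we have $X_L-X_0\le2/b$ with probability $1-O(1/b)$. Also $X_0\ge0$ and $\mathbb EX_L^2\le1+1/(Qw_L)\le2$. The Cauchy–Schwarz inequality gives
$$\mathbb E(X_L-X_0)\le O(b^{-1/2}). \tag{7}$$

Suppose that $\mathrm{err}_{\max}\le L\Delta/4$. Given the sequence of requests, a round played at level zero is then high with probability at most $1/4$. A round played at level $L$ fails to be high with probability at most $1/4$. The first fact gives $\mathbb EX_0\le1/4$.

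On the event of Lemma 4.4, at most $(L+1)B\le b^6$ blocks contain an inactive round. So the expected fraction of active rounds is $1-O(1/b)$. Whether round $q$ is active is independent of $v_q$. Subtracting all rounds played at level $L$ which are not high, we get
$$\mathbb EX_L\ge 3/4-O(1/b).$$
This contradicts (7) for large $b$. Hence $\mathrm{err}_{\max}>L\Delta/4\ge\Delta\Lambda/600$. $\square$

### 4.3 The Optimal Error

Propositions 3.2, 3.3, 4.1 and 4.2 combine to give the main result.

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Suppose that*
$$R/\Delta\ge\Lambda^{40},\qquad\beta\le\frac{\Delta}{CR},\qquad k\ge CM(R/\Delta)^4.$$
*Then the infimum of $\mathrm{err}_{\max}$ over $(\alpha,\beta)$-private curators with memory $M$ is, up to absolute constant factors,*
$$\frac R{\sqrt M}+\frac\Delta\alpha\,\log\frac1\beta\,\log\frac kM .$$

The three conditions are used only for the lower bound, and we have not tried to optimize their exponents.

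## 5 Examples

### 5.1 Kernel Density Estimation

Up to normalization, the estimator with a positive semidefinite kernel is $f_D=n^{-1}\sum_{i=1}^nK_{d_i}$. Here $R=1$ and $\Delta=2/n$. The domain is arbitrary, and may consist of strings or graphs. With $M=\lceil\alpha^2n^2\rceil$ the error at each request is
$$O\left(\frac{\log(1/\beta)\log k}{\alpha n}\right).$$

For a concrete comparison, take $\alpha=1$, $\beta=n^{-2}$ and $k=n^8$. Retaining every request gives error of order $\sqrt{\log n}/n$. For any $M\le n^3$, Theorem 4.6 shows that the best guarantee available from these values of $R$ and $\Delta$ has order
$$M^{-1/2}+\frac{\log^2n}n .$$
Thus about $n^2/\log^4n$ retained requests are as useful as $n^3$, and the price of forgetting is a factor of order $\log^{3/2}n$.

### 5.2 Support Vector Machines

Let $f_D$ minimize the average hinge loss plus $\nu\|f\|_{\mathcal H}^2$. The stability bound of [1], in the form given in [9, Section 4.3], allows $\Delta=1/(\nu n)$. Comparison with the zero function gives $R=\nu^{-1/2}$. For any $\eta>0$, retaining
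$$M=\left\lceil\frac{4\nu\alpha^2n^2}{\eta c^2}\right\rceil$$
requests gives $\mathrm{err}_{\rm avg}^2\le(1+\eta)\sigma^2$. This number does not depend on $k$.

## 6 Algorithms

The basis need not be formed explicitly. Let $S$ be the retained set, of size $m$, and let $C_S$ be its Gram matrix. This matrix is invertible, since every retained request had $\psi_j\ne0$. Let $f_S$ and $y_S$ hold the true values and the answers on $S$. For a new request $x$, put $V=(K(x,x_i))_{i\in S}$. Then
$$r=f(x)-V^TC_S^{-1}f_S,\qquad\|\psi\|_{\mathcal H}^2=K(x,x)-V^TC_S^{-1}V,$$
and the answer is
$$y=V^TC_S^{-1}y_S+\mathbf 1\{x\text{ retained}\}\,\big(r+\sigma\|\psi\|_{\mathcal H}Z\big).$$
On retained requests this is Gaussian conditional sampling, as in [9].

The curator stores $C_S^{-1}$, $C_S^{-1}f_S$ and $C_S^{-1}y_S$. It may toss the coin (2) first, and compute $\|\psi\|_{\mathcal H}$ only if the coin calls for retention. Each request then costs one evaluation of $f$, $O(m)$ kernel evaluations and $O(m)$ arithmetic operations. When the coin calls for retention, the Schur complement update costs a further $O(m^2)$ operations. By the proof of Proposition 3.3, this happens at most $M$ times in expectation.

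## 7 Conclusion

We have shown that a function in any RKHS may be evaluated privately while forgetting almost all requests, and we have determined the resulting error up to constants for black-box curators.

The lower bounds rely on two features of the model. The curator sees only values of $K$ and $f_D$, and its retained set is part of the transcript. They do not apply to methods with explicit random features. We do not know whether, for a general kernel, the rate can be improved by examining individual records or by keeping the retained set secret.

## 8 Appendix

**Proof of Lemma 3.1.** Let $\kappa=2\lambda(\lambda+1)\theta^2$ and $W=1-p+pe^{-\theta}$. Then $(1-p)/(1-q)=W$ and $p/q=e^\theta W$. The left side of the claimed inequality is
$$W^\lambda\big(1-p+pe^{\lambda\theta-\kappa}\big)\le\exp\Big\{p\big[\lambda(e^{-\theta}-1)+e^{\lambda\theta-\kappa}-1\big]\Big\}.$$
It therefore suffices to show that $e^{\lambda\theta-\kappa}\le1+\lambda(1-e^{-\theta})$.

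Since $|\theta|\le1/5$, we have $1-e^{-\theta}\ge\theta-\theta^2$. Put $u=\lambda(\theta-\theta^2)$, so that $|u|\le\frac65\lambda|\theta|<\frac12$. Then
$$\log\big(1+\lambda(1-e^{-\theta})\big)\ge\log(1+u)\ge u-u^2\ge\lambda\theta-\lambda\theta^2-\tfrac{36}{25}\lambda^2\theta^2\ge\lambda\theta-\kappa.\qquad\square$$
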